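\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\title{Suffix Imitation in Inverse Contextual Bandits:\\ A Short Proof via One Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

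\begin{abstract}
We revisit the main theorem of Kong, Zhang and Shen on inverse contextual bandits. It says that an observer who fits a linear policy to the last $L$ actions of a learner, whose error rate is at most $\eta<1/2$, has predictive regret $\tilde O(\sqrt{d/L}/(1-2\eta))$. We give a short proof that imports no theorem from learning theory and no concentration bound. It uses a count of sign vectors, one fair coin per round, and the inequality $e^u\le 1+u+u^2$. The argument yields the square of the original rate, with an absolute constant. The hypotheses need one clarification: the original proof uses an identity that the statement omits, and we show that the statement is false without it. We prove the theorem under the hypotheses that the original proof uses, and also when the noise bound holds conditionally on the history.
\end{abstract}

\section{Introduction}
A contextual bandit algorithm leaves a log of contexts and actions, which an outside observer may be able to read even when the rewards are hidden. The inverse contextual bandit problem asks the observer to extract a good policy from that log. Kong, Zhang and Shen \cite{kong} proposed to drop the first $T$ of the $N$ rounds and run empirical risk minimization (ERM) on the remaining $L=N-T$. Suppose there are $K$ arms with $d$-dimensional features, and the learner errs with probability at most $\eta<1/2$ on each context. Their main result, the Predictive Transfer Regret Bound \cite[Theorem 5]{kong}, states that with probability at least $1-\delta$ the fitted policy $\tilde\pi$ has predictive regret
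\begin{equation}\label{eq:main}
\rho(\tilde\pi)\le\frac{C}{1-2\eta}\sqrt{\frac{d\log K\cdot\log L+\log(1/\delta)}{L}}.
\end{equation}

A proof has to deal with two difficulties: the labels depend on the past, and the policy class is infinite. The argument in \cite{kong} goes through uniform convergence. It imports a bound on the Natarajan dimension of linear policies, a growth bound for classes of finite Natarajan dimension, and the Azuma--Hoeffding inequality. It also needs a symmetrization step that it does not supply. Its union bound runs over the prediction vectors on the observed contexts, but policies with the same prediction vector can have different population risks.

We handle both difficulties with one construction. Two candidate contexts for each round are drawn in advance, and a fair coin tossed during that round decides which is real. Given the candidates, only $(2LK^2)^d$ policies can be told apart. For each of them the coin gives the real and the discarded observation the same law, however the learner adapts. A single exponential moment then finishes the proof.

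This note makes three contributions.
\begin{itemize}
\item We prove \eqref{eq:main} from first principles with $C=30$. The same lines give the faster rate $\tilde O\big(d/((1-2\eta)^2L)\big)$ (Theorem~\ref{thm:main}).
\item We make the hypotheses explicit. The noise condition printed in \cite{kong} does not by itself imply \eqref{eq:main} (Example~\ref{ex:counter}). Our theorem covers that condition together with the identity invoked in the original proof. It also covers the history-conditional reading of the condition, with no further hypothesis.
\item With no noise condition, we bound the observer's regret by the learner's number of mistakes. This recovers the $\tilde O(1/\sqrt N)$ rate of \cite{kong} for learners with $O(\sqrt N)$ regret (Corollary~\ref{cor:any}).
\end{itemize}

\section{Related Work}
We know of no other proof of \eqref{eq:main}. The devices used below are known, and our contribution is to combine them into a short argument for this setting.

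{\bfseries Learning from a bandit learner.}
Guo et al.\ \cite{guo} estimate rewards from the actions of a low-regret demonstrator, and H\"uy\"uk et al.\ \cite{huyuk} model how a decision maker's behavior evolves. Our setting and estimator are those of \cite{kong}. We also keep their two elementary reductions, from regret to clean risk and from clean risk to imitation risk, and reprove both inside Theorem~\ref{thm:main}. The second is the standard use of bounded noise, under which fast rates for i.i.d.\ data are well known \cite{massart}.

{\bfseries Double samples and offsets.}
The ghost sample is due to Vapnik and Chervonenkis \cite{vc}. We use it in the form of a supersample with selector coins, as in Steinke and Zakynthinou \cite{sz}. The closest precursor of our Lemma~\ref{lem:key} is the i.i.d.\ analysis of Gr\"unwald, Steinke and Zakynthinou \cite{gsz}: our one-round estimate \eqref{eq:step} is a crude version of their main technical lemma. Fast rates are also obtained from an offset term in \cite{lrs,zh}. Lemma~\ref{lem:count} uses the classical recursion for hyperplane arrangements; see, e.g., Cover \cite{cover}.

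{\bfseries Independent contexts with adaptive labels.}
This data model was studied by Lazaric and Munos \cite{lm}, and by Rakhlin, Sridharan and Tewari \cite{rst}, whose tangent sequences are our ghost observations. Okoroafor, Kleinberg and Kim \cite[Proposition 1.3]{okk} prove a general uniform convergence bound for it. Whitehouse, Brunskill and Syrgkanis \cite[Proposition F.4]{wbs} condition on all covariates in advance and then apply chaining. Futami and Fujisawa \cite{ff} use sequential supersamples to obtain bounds in expectation. Our argument needs no sequential complexity measure, chaining or mutual information.

\section{Preliminary}

\subsection{Linear Contextual Bandits}
A context $z$ consists of a nonempty set $\mathcal A(z)\subseteq[K]$ of arms and a feature $x_a\in\mathbb R^d$ with $\|x_a\|_2\le1$ for each $a\in\mathcal A(z)$. Arm $a$ has mean reward $\langle x_a,\theta^*\rangle$, where $\|\theta^*\|_2\le1$. Let
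\[
\pi_\theta(z):=\argmax_{a\in\mathcal A(z)}\langle x_a,\theta\rangle,\qquad
\Pi:=\{\pi_\theta:\theta\in\mathbb R^d\},\qquad \pi^*:=\pi_{\theta^*},
\]
where a fixed rule selects one arm from the set of maximizers. Logarithms are natural, spaces are standard Borel, and all selections are measurable.

\subsection{Inverse Contextual Bandits}
\textbf{The Learner.}
In round $t$ the learner sees a context $Z_t$ and plays an arm $\hat a_t$. Write $O_t:=(Z_t,\hat a_t)$ and $a_t^*:=\pi^*(Z_t)$. The history $\cF_t$ records $O_1,\dots,O_t$, and it may also record rewards and the learner's internal state. Each $Z_t$ has law $\cD$ and is independent of $\cF_{t-1}$. Let $p_t(\cdot\mid z)$ be the law of $\hat a_t$ given $\cF_{t-1}$ and $Z_t=z$. The law of $O_t$ given $\cF_{t-1}$ is then
\[
P_t(dz,a):=\cD(dz)\,p_t(a\mid z).
\]

\textbf{The Observer.}
The observer sees only $O_1,\dots,O_N$ and returns a policy, which is judged on a fresh context.

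\begin{definition}
With $Z\sim\cD$, the predictive regret and the clean risk of $\pi$ are
\[
\rho(\pi):=\E\,\langle x_{\pi^*(Z)}-x_{\pi(Z)},\theta^*\rangle,\qquad
\cR(\pi):=\Pr\big(\pi(Z)\ne\pi^*(Z)\big).
\]
\end{definition}

\section{Two-Phase Suffix Imitation}
Fix a burn-in length $T<N$ and put $L:=N-T$. From now on, sums over $t$ run over the suffix $T<t\le N$.

\subsection{Learner's Noise Condition}
The Dynamic Massart Noise condition \cite[Assumption 1]{kong} provides a number $\eta=\eta(T)<1/2$ such that
\begin{equation}\label{eq:marginal}
\Pr(\hat a_t\ne a_t^*\mid Z_t)\le\eta\qquad(T<t\le N).
\end{equation}
The original proof uses one more hypothesis, which it calls the ``effective-distribution viewpoint'' \cite[Appendix B.1]{kong}. It identifies the time-averaged conditional imitation risk
\[
\cR_{\mathrm{noisy}}(\pi):=\frac1L\sum_tP_t\{(z,a):\pi(z)\ne a\}
\]
with its expectation. Case (a) below is this pair of hypotheses. Case (b) is the other natural reading of \eqref{eq:marginal}.

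\begin{assumption}\label{ass:noise}
For some $\eta\in[0,1/2)$, at least one of the following holds.
\begin{itemize}
\item[(a)] Condition \eqref{eq:marginal} holds, and almost surely $\cR_{\mathrm{noisy}}(\pi)=\E\,\cR_{\mathrm{noisy}}(\pi)$ for all $\pi\in\Pi$.
\item[(b)] Almost surely, $\Pr(\hat a_t\ne a_t^*\mid\cF_{t-1},Z_t)\le\eta$ for all $T<t\le N$.
\end{itemize}
\end{assumption}

\subsection{Observer's Algorithm}
The observer returns any empirical risk minimizer
\[
\tilde\pi\in\argmin_{\pi\in\Pi}\sum_t\one[\pi(Z_t)\ne\hat a_t].
\]
For this estimator, no proof of \eqref{eq:main} can rest on \eqref{eq:marginal} alone.

\begin{example}\label{ex:counter}
Take $d=3$, $K=2$ and $\theta^*=(1,1,1)/\sqrt3$. Let $\cD$ be uniform on $z_1,z_2,z_3$, where in $z_i$ arm 1 has feature $e_i$ and arm 2 has feature $0$. Arm 1 is always optimal, with gap $1/\sqrt3$. The learner draws $J$ uniformly from $\{1,2,3\}$ once, then plays arm 2 on $z_J$ and arm 1 elsewhere. Thus \eqref{eq:marginal} holds with $\eta=1/3$.

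This learner follows $\pi_\theta$ with $\theta=(1,1,1)-2e_J$, so $\tilde\pi$ matches every observed action. With probability $1-(2/3)^L$ the suffix contains $z_J$, and then $\rho(\tilde\pi)\ge1/(3\sqrt3)$. Hence \eqref{eq:main} fails for any fixed $C$ and $\delta$ once $L$ is large.

Requiring the learner to improve does not repair the statement. Let it switch to $\pi^*$ after an independent round $\tau$ with $\Pr(\tau\ge t)=t^{-2}$. Its expected regret is now bounded and $\eta(T)\to0$. Still $\rho(\tilde\pi)\ge1/(3\sqrt3)$ with probability at least $1/(3N^2)$, which contradicts \eqref{eq:main} for $\delta=1/(4N^2)$, $T\le N/2$ and large $N$.
\end{example}

\section{Provable Guarantees for the Observer}
This section contains the whole proof. Define the excess imitation loss and its two averages by
\begin{gather*}
g_\pi(z,a):=\one[\pi(z)\ne a]-\one[\pi^*(z)\ne a],\\
G(\pi):=\frac1L\sum_t\int g_\pi\,dP_t,\qquad
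\tilde G(\pi):=\frac1L\sum_tg_\pi(O_t).
\end{gather*}
Fix $\delta\in(0,1)$ and put $M:=(2LK^2)^d$.

{\bfseries Counting policies.}
We first bound the number of ways in which linear policies can act on finitely many contexts.

\begin{lemma}\label{lem:count}
On any $2L$ contexts, the policies in $\Pi$ produce at most $M$ distinct sequences of arms.
\end{lemma}

\begin{proof}
The arms chosen by $\pi_\theta$ are determined by the signs, in $\{-,0,+\}$, of at most $LK(K-1)$ linear forms $\theta\mapsto\langle x_a-x_b,\theta\rangle$. So it suffices to show that $n$ linear forms on $\mathbb R^d$ have at most $(2n+1)^d$ sign vectors.

We use induction on $n$. The cases $n=0$ and $d=0$ are trivial, and we may assume that the last form is nonzero. The first $n-1$ forms cut $\mathbb R^d$ into at most $(2n-1)^d$ convex cells, one per sign vector. The last form splits a cell into at most three parts, and by convexity it splits only cells that meet its kernel. By induction inside the kernel, there are at most $(2n-1)^{d-1}$ such cells. The total is at most $(2n-1)^d+2(2n-1)^{d-1}\le(2n+1)^d$.
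\end{proof}

{\bfseries One exponential moment.}
The next lemma holds for every learner, with no condition on the noise.

\begin{lemma}\label{lem:key}
Let $\gamma\in(0,1]$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
\[
G(\pi)\le\tilde G(\pi)+\gamma\,\cR(\pi)+\frac{9\log(M/\delta)}{\gamma L}.
\]
\end{lemma}

\begin{proof}
Generate the suffix as follows. After round $T$, draw a \emph{pool} of $2L$ independent contexts from $\cD$, two for each remaining round. In round $t$, label its two contexts independently using $p_t$. Then toss a fair coin to decide which labeled context is the real observation $O_t$ and which is the ghost $O_t'$. Complete the round from $\cF_{t-1}$ and $O_t$ alone.

When we do not condition on the pool, this amounts to drawing $O_t$ and $O_t'$ independently from $P_t$ and never using $O_t'$. So the real history has its original law, and given the whole real history $\cF_N$, the ghost $O_t'$ has law $P_t$. Put $\lambda:=\gamma/9$ and
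\[
V_t(\pi):=g_\pi(O_t')-g_\pi(O_t)-\gamma|g_\pi(O_t')|,\qquad
W:=\max_{\pi\in\Pi}\exp\Big(\lambda\sum_tV_t(\pi)\Big).
\]

Fix $\pi$, and let $\E_t$ denote expectation given the pool and all rounds before $t$. Because of the coin, $O_t$ and $O_t'$ have the same law under $\E_t$. Writing $q:=\E_t|g_\pi(O_t)|$, we get $\E_tV_t=-\gamma q$. Also $|V_t|\le2|g_\pi(O_t')|+|g_\pi(O_t)|\le3$, so $\E_tV_t^2\le3\,\E_t|V_t|\le9q$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\begin{equation}\label{eq:step}
\E_t\,e^{\lambda V_t(\pi)}\le1-\lambda\gamma q+9\lambda^2q=1.
\end{equation}
By the tower rule, $\exp(\lambda\sum_tV_t(\pi))$ has mean at most $1$ given the pool. It depends on $\pi$ only through the arms that $\pi$ chooses on the pool. By Lemma~\ref{lem:count}, once the pool is fixed, $W$ is a maximum of at most $M$ such variables. Hence $\E W\le M$.

Now fix the real history and average over the ghosts. We have $\int|g_\pi|\,dP_t\le\cR(\pi)$, because $g_\pi$ vanishes where $\pi$ agrees with $\pi^*$. Jensen's inequality therefore gives, for all $\pi\in\Pi$ at once,
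\[
\exp\Big(\lambda L\big(G(\pi)-\tilde G(\pi)-\gamma\cR(\pi)\big)\Big)\le\E[W\mid\cF_N].
\]
By Markov's inequality, the right side is at most $M/\delta$ with probability at least $1-\delta$. Take logarithms.
\end{proof}

{\bfseries The regret bound.}
Bounded noise makes $G(\pi)$ large enough to absorb the term $\gamma\cR(\pi)$.

\begin{theorem}[Predictive Transfer Regret Bound]\label{thm:main}
Under Assumption~\ref{ass:noise}, with probability at least $1-\delta$,
\begin{equation}\label{eq:fast}
\frac{\rho(\tilde\pi)}2\le\cR(\tilde\pi)\le\frac{36}{(1-2\eta)^2}\cdot\frac{d\log(2LK^2)+\log(1/\delta)}{L}.
\end{equation}
For $K,L\ge2$, the bound \eqref{eq:main} holds on the same event with $C=30$.
\end{theorem}

\begin{proof}
The first inequality holds because mean rewards lie in $[-1,1]$. For the second, put $h:=1-2\eta$. Where $\pi(z)\ne\pi^*(z)$, the loss $g_\pi(z,a)$ equals $1$ if $a=\pi^*(z)$ and is at least $-1$ otherwise. Thus
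\[
g_\pi(z,a)\ge\one[\pi(z)\ne\pi^*(z)]\,\big(1-2\cdot\one[a\ne\pi^*(z)]\big).
\]
In case (b), integrate this against $P_t$. In case (a), we have $G(\pi)=\E\,G(\pi)=\frac1L\sum_t\E\,g_\pi(O_t)$, so integrate it against the unconditional law of $O_t$. Either way the last factor has mean at least $h$ given $z$. Hence, almost surely, $G(\pi)\ge h\cR(\pi)$ for all $\pi\in\Pi$.

Since $\pi^*\in\Pi$, we have $\tilde G(\tilde\pi)\le0$. Lemma~\ref{lem:key} with $\gamma=h/2$ now gives
\[
h\cR(\tilde\pi)\le\frac h2\cR(\tilde\pi)+\frac{18\log(M/\delta)}{hL},
\]
which is \eqref{eq:fast}. To obtain \eqref{eq:main}, use $\cR(\tilde\pi)\le\sqrt{\cR(\tilde\pi)}$, together with $\log(2LK^2)\le\frac4{\log2}\log K\log L\le6\log K\log L$ and $12\sqrt6<30$.
\end{proof}

The last step also gives the clean-risk guarantee \cite[Theorem 4]{kong}, with constant $15$. The restriction $K,L\ge2$ only excludes the degenerate cases in which the term $d\log K\cdot\log L$ in \eqref{eq:main} vanishes.

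{\bfseries Learners without a noise condition.}
By Example~\ref{ex:counter}, low regret does not imply Assumption~\ref{ass:noise}. Lemma~\ref{lem:key} still gives a guarantee for such learners.

\begin{corollary}\label{cor:any}
For any learner, let $m:=\sum_t\one[\hat a_t\ne a_t^*]$. With probability at least $1-\delta$,
\[
\rho(\tilde\pi)\le\frac{8m+72\log(M/\delta)}L.
\]
Moreover, $\E\rho(\tilde\pi)\le\big(8\,\E m+72\log(eM)\big)/L$.
\end{corollary}

\begin{proof}
On the suffix, $\pi^*$ disagrees with the learner $m$ times, so $\tilde\pi$ does so at most $m$ times. Hence $\tilde\pi$ and $\pi^*$ disagree at most $2m$ times. Apply Lemma~\ref{lem:key} with $\gamma=1/2$ to a fictitious learner that plays $\pi^*$ on the same contexts. For that learner $G=\cR$ and $\tilde G(\tilde\pi)\le2m/L$. Thus $\cR(\tilde\pi)\le(4m+36\log(M/\delta))/L$, and $\rho\le2\cR$ gives the first claim. Setting $\delta=e^{-s}$ and integrating this tail bound over $s>0$ gives the second.
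\end{proof}

\begin{remark}
Under \eqref{eq:marginal} alone, $\E m\le\eta L$, so $\E\rho(\tilde\pi)\le8\eta+\tilde O(d/L)$. Example~\ref{ex:counter} shows that a term that does not vanish with $L$ is necessary here.

In the setting of \cite[Corollary 1]{kong}, the learner has expected regret at most $C_{\mathrm{alg}}\sqrt N$, and each mistake costs at least $\Delta_{\min}>0$. Then $\E m\le C_{\mathrm{alg}}\sqrt N/\Delta_{\min}$, so for every $T\le N/2$, including $T=0$,
\[
\E\rho(\tilde\pi)\le\frac{16\,C_{\mathrm{alg}}}{\Delta_{\min}\sqrt N}+\frac{144\,\big(d\log(2NK^2)+1\big)}N.
\]
This is the $\tilde O(1/\sqrt N)$ rate in expectation, and hence at any fixed confidence level, with a constant that depends on $C_{\mathrm{alg}}/\Delta_{\min}$.
\end{remark}

\section{Conclusion}
The suffix imitation bound follows from a count of sign vectors and a one-round exponential inequality. Drawing the contexts in advance makes the policy class effectively finite, and tossing the coins round by round takes care of the learner's adaptivity. The argument requires the hypotheses to be stated as in Assumption~\ref{ass:noise}, and under them it improves the rate from $\tilde O(1/\sqrt L)$ to $\tilde O(1/L)$. Linearity of the policies is used only in Lemma~\ref{lem:count}, so the proof extends to any class that contains $\pi^*$ and admits a similar count.

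\begin{thebibliography}{99}

\bibitem{kong}
Y.~Kong, X.~Zhang and W.~Shen.
Inverse contextual bandits without rewards: Learning from a non-stationary learner via suffix imitation.
arXiv:2603.03778, 2026.

\bibitem{guo}
W.~Guo, K.~K. Agrawal, A.~Grover, V.~Muthukumar and A.~Pananjady.
Learning from an exploring demonstrator: Optimal reward estimation for bandits.
In \emph{AISTATS}, 2022.

\bibitem{huyuk}
A.~H\"uy\"uk, D.~Jarrett and M.~van der Schaar.
Inverse contextual bandits: Learning how behavior evolves over time.
In \emph{ICML}, 2022.

\bibitem{massart}
P.~Massart and \'E.~N\'ed\'elec.
Risk bounds for statistical learning.
\emph{Annals of Statistics}, 34(5):2326--2366, 2006.

\bibitem{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16(2):264--280, 1971.

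\bibitem{sz}
T.~Steinke and L.~Zakynthinou.
Reasoning about generalization via conditional mutual information.
In \emph{COLT}, 2020.

\bibitem{gsz}
P.~Gr\"unwald, T.~Steinke and L.~Zakynthinou.
PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that handle general VC classes.
In \emph{COLT}, 2021. arXiv:2106.09683.

\bibitem{lrs}
T.~Liang, A.~Rakhlin and K.~Sridharan.
Learning with square loss: Localization through offset Rademacher complexity.
In \emph{COLT}, 2015.

\bibitem{zh}
N.~Zhivotovskiy and S.~Hanneke.
Localization of VC classes: Beyond local Rademacher complexities.
\emph{Theoretical Computer Science}, 742:27--49, 2018.

\bibitem{cover}
T.~M. Cover.
Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition.
\emph{IEEE Transactions on Electronic Computers}, EC-14(3):326--334, 1965.

\bibitem{lm}
A.~Lazaric and R.~Munos.
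Hybrid stochastic-adversarial on-line learning.
In \emph{COLT}, 2009.

\bibitem{rst}
A.~Rakhlin, K.~Sridharan and A.~Tewari.
Online learning: Stochastic and constrained adversaries.
arXiv:1104.5070, 2011.

\bibitem{okk}
P.~Okoroafor, R.~Kleinberg and M.~P. Kim.
Oracle-efficient hybrid learning with constrained adversaries.
arXiv:2603.04546, 2026.

\bibitem{wbs}
J.~Whitehouse, E.~Brunskill and V.~Syrgkanis.
Inference on the value of policy improvement in adaptive experiments.
arXiv:2610.15789, 2026.

\bibitem{ff}
F.~Futami and M.~Fujisawa.
Information-theoretic generalization bounds for sequential decision making.
arXiv:2605.12190, 2026.

\end{thebibliography}

\end{document}
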